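# Meanshift Formation Control of Non-Convex Shapes: Containment and Coverage for Large Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The meanshift controller of Cai *et al.* steers a robot swarm by feeding back a discrete mass distribution. Its convergence theorem assumes exact mass estimates and places the robots in the desired shape only if that shape is convex. We analyze the same controller for connected non-convex Lipschitz shapes in two and three dimensions. We assume a connected communication graph, a sufficiently large estimator gain, and uniform sample points of spacing $O(1/\beta)$, where $\beta$ is the kernel bandwidth parameter. First, every trajectory of the coupled estimator and controller converges to a single equilibrium. Second, suppose that the robots wait an explicit time before moving. If the shape has positive reach, then for $n\ge n_0$ robots and $\beta\ge C(\ln n)^5$, all robots enter the shape and stay there, from almost every initial configuration. Third, with the same wait and for almost every initial configuration, the Hausdorff distance between the final swarm and the shape is at most $C(n^{-1/d}+\sqrt{\ln n/\beta})^{\alpha}$. This bound holds for shapes of positive reach and for piecewise smooth shapes. The constants $n_0$, $C$ and $\alpha>0$ depend only on the shape and the regularity of the sampling. Examples show that some lower bounds on $n$ and $\beta$, and some exceptional initial configurations, are unavoidable.

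**Index Terms.** Shape formation, meanshift control, non-convex shape, convergence analysis, robot swarm.

## I. Introduction

In shape formation, a team of robots must occupy a prescribed region using local communication. One approach assigns a goal to each robot [2]. Another controls the distribution of the team, so that the description of the shape does not depend on the number of robots. Examples are mean-field feedback [3], image moments [4] and meanshift exploration [5].

Cai, Gao, Li, Wang, Sun and Lü [1] proposed a controller of the second kind, based on masses attached to sample points of the shape. Assuming that every robot knows these masses exactly, they proved that the swarm approaches the critical set of an error metric $F$. They deduced that the robots converge to the shape when it is convex [1, Theorems 3 and 4], extending the guarantee for rectangles in [5]. Later work includes moment controllers with local exponential convergence [6] and meanshift navigation among obstacles [7]. We know of no global guarantee for the controller of [1] on non-convex shapes. Two challenges stand in the way.

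The first challenge is the geometry of the equilibria. At an equilibrium, each robot is a weighted mean of the sample points, and such a mean may lie in a hole of the shape. The metric $F$ is the negative log-likelihood of an equal-weight Gaussian mixture, which can have poor local minima [8], [9]. Its limit as $\beta\to\infty$, after rescaling, is the quantization cost. The classical bounds on cell sizes for that cost [10], [11] concern global minimizers, which a descent law need not find.

The second challenge is the dynamics. The controller uses estimated masses. Moreover, its collision-avoidance term is not continuously differentiable, and the Lipschitz constant of this term need not be small near an equilibrium. The usual center-stable manifold proof that saddles are avoided [12] therefore does not apply directly.

Our contributions are as follows. All three assume a connected graph and the estimator gain prescribed in [1].

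1) We remove the assumption of exact estimates from the convergence theorem of [1], and we strengthen its conclusion to convergence to one equilibrium. If the robots wait an explicit time before moving, this equilibrium is not a strict saddle for almost every initial configuration (Theorem 2).

2) We prove containment in non-convex shapes. Let the shape be connected, Lipschitz and of positive reach, with sample spacing $O(1/\beta)$. If $n\ge n_0$ and $\beta\ge C(\ln n)^5$, every equilibrium other than a strict saddle has all robots in the interior of the shape (Theorem 3(b)). Holes and convex corners are allowed, and $n_0$ does not depend on $\beta$.

3) For the same equilibria and sampling, we bound the Hausdorff distance between the swarm and the shape (Theorem 3(a)). The bound also holds for piecewise smooth shapes with sharp concave corners. No coverage bound is given in [1], even for convex shapes.

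Several tools come from earlier work. Finite-time tracking by signum feedback is due to Chen, Cao and Ren [13]. Convergence to one point uses the argument of Łojasiewicz [14]. Saddle avoidance combines a classical invariant-cone argument with the covering argument of [12]. The Hessian of a mixture likelihood is used to control the overlap of components in [9]. Our comparison of a doubling inequality with a weighted estimate follows the pattern of unique continuation proofs [15].

Section II gives the model, and Section III describes the shapes and the equilibria. Section IV contains the main results. Section V examines their hypotheses, and Section VI concludes.

## II. Problem Formulation and Overview

### A. Robot Model

There are $n\ge2$ robots in $\mathbb R^d$, where $d\in\{2,3\}$. They obey $\dot p_i=v_i$ with $|v_i|\le v_{\max}$, and their configuration is $\mathbf p=(p_1,\dots,p_n)$. Robots within distance $r_{\rm sense}$ are neighbors in the undirected graph $\mathcal G(t)$. The neighbor set of robot $i$ is $\mathcal N_i$.

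**Assumption 1.** The graph $\mathcal G(t)$ is connected at every time $t\ge t_0$.

The shape $S$ and its sample points $q_1,\dots,q_m\in S$ are fixed and known to all robots. We do not study the negotiation of the shape's pose in [1]. "Almost every configuration" refers to Lebesgue measure on $\mathbb R^{dn}$, with the sample points held fixed.

We write $|\cdot|$ for Euclidean norm and for volume, $B(x,r)$ for a ball, and $x_+=\max\{x,0\}$.

**Table I. Main symbols**

| Symbol | Meaning |
|---|---|
| $\beta$ | Parameter of the kernel $e^{-\beta\lvert q-p\rvert^2}$ |
| $\ell$ | Kernel length $\sqrt{\ln n/\beta}$ |
| $i(q)$, $\pi(q)$ | Least index of a robot nearest to $q$, and its position |
| $\rho(q)$ | Distance $\lvert q-\pi(q)\rvert$ |
| $\Delta$ | Smallest distance between two robots |
| $\lambda$ | $\Delta+\ell$ |
| $D$, $\nu_S$ | Diameter and outer unit normal of $S$ |

### B. Overview of the Analysis

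The analysis has three steps. First, almost every trajectory converges to a critical point of $F$ with positive semidefinite Hessian.

Second, such a point leaves no large part of $S$ empty. Among many robots, two must be close. A weighted estimate shows that $\rho^2$ is then extremely small, on average, in a much larger ball around this pair. A doubling inequality carries the smallness through the connected shape.

Third, each robot now serves only a small region. At that scale a shape of positive reach is nearly convex, and this forces the robot into the interior.

## III. Distribution Description of Non-Convex Shapes

### A. Shapes and Sample Points

A closed set has *positive reach* if, for some $r_S>0$, every point at distance less than $r_S$ from it has a unique nearest point in it [16].

**Assumption 2.** The shape $S$ is the closure of a bounded connected open set with Lipschitz boundary. In addition, at least one of the following holds.

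- **(R)** $S$ has positive reach.
- **(P)** $\partial S$ is a finite union of compact subsets of embedded $C^1$ hypersurfaces.

Class (R) includes convex bodies, domains with $C^2$ boundary, and polygons whose concave corners have been rounded. Class (P) includes Lipschitz polygons and polyhedra. Both allow holes.

**Assumption 3.** There are $\Lambda\ge1$ and $0<h\le\Lambda/\beta$, and a measurable partition of $S$ into sets $S_k\subset B(q_k,h)$, such that the function $\mu$ equal to $|S|/(m|S_k|)$ on $S_k$ satisfies
$$
\Lambda^{-1}\le\mu\le\Lambda,\qquad \int_S|\mu-1|\le\Lambda h .
$$

The points of a sufficiently fine cubic grid that lie in $S$ satisfy this assumption when the spacing is at most $1/\beta$, with $\Lambda$ depending only on $S$. To see this, let $S_k$ be the Voronoi cell of $q_k$ in $S$. By Lemma 8(a), its diameter is at most a constant times the spacing, and its volume is comparable to that of a grid cube. Outside a boundary layer of volume $O(h)$, the cells are exactly the grid cubes.

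Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $S$ and $\Lambda$. We write $X\asymp Y$ for $cY\le X\le CY$.

### B. Error Metric and Its Critical Points

The masses and the error metric of [1] are
$$
P_k=\frac1n\sum_{i=1}^ne^{-\beta|q_k-p_i|^2},\qquad F(\mathbf p)=-\frac1m\sum_{k=1}^m\ln P_k-\frac12\ln m. \tag{1}
$$
A critical point of $F$ is *second-order critical* if $\nabla^2F$ is positive semidefinite there. Otherwise it is a *strict saddle*.

Define the *share*, *load* and *size* of robot $i$ by
$$
a_i(q)=\frac{e^{-\beta|q-p_i|^2}}{\sum_je^{-\beta|q-p_j|^2}},\qquad w_i=\int_Sa_i\,dq,\qquad s_i=w_i^{1/d}.
$$
Then $\nabla_{p_i}F=\frac{2\beta}m\sum_ka_i(q_k)(p_i-q_k)$. At a critical point,
$$
\sum_ka_i(q_k)(q_k-p_i)=0, \tag{2}
$$
so every robot lies in the convex hull of the sample points. At a second-order critical point, the $i$th diagonal block of the Hessian has nonnegative trace. This reads
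$$
2\beta\sum_ka_i(q_k)\bigl(1-a_i(q_k)\bigr)|q_k-p_i|^2\le d\sum_ka_i(q_k). \tag{3}
$$

In Lemmas 1, 2 and 5–7, Assumptions 2 and 3 hold, $\mathbf p$ is second-order critical, and $\ell\le1/2$. We write $z_i=q-p_i$.

**Lemma 1.** For every $i$, every unit vector $\theta$ and every map $U:\mathbb R^d\to\mathbb R^d$,
$$
\beta\int_Sa_i(1-a_i)|z_i|^2\le Cw_i, \tag{4}
$$
$$
\int_Sa_i|\theta\cdot z_i|\le C\int_Sa_i(\theta\cdot z_i)_++C\ell^2w_i, \tag{5}
$$
$$
\int_S\sum_{j\ne i(q)}a_j|z_j|\le C\ell, \tag{6}
$$
$$
\Bigl|\int_SU(\pi)\cdot(q-\pi)\Bigr|\le C\ell\max_j|U(p_j)|. \tag{7}
$$

*Proof.* See Appendix C. ∎

The next lemma says that a robot whose size is well above $\ell$ serves a roughly round region.

**Lemma 2.** There is $K\ge1$, depending only on $S$ and $\Lambda$, such that the following hold.

(a) $\int_Sa_i|z_i|^{3/2}\le Cw_i(s_i+\ell)^{3/2}$. In particular, $\operatorname{dist}(p_i,S)\le C(s_i+\ell)$.

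(b) If $s_i\ge K\ell$, there is a set $A_i\subset S\cap B(p_i,Cs_i)$ on which $a_i>1/2$, with the following property. For each unit vector $\theta$, we have $|\theta\cdot z_i|\ge cs_i$ on a subset of $A_i$ of volume at least $w_i/4$.

(c) If $s_i<K\ell$, then $\int_Sa_i|\theta\cdot z_i|\ge cw_i\ell/\ln n$ for each unit vector $\theta$.

(d) $s_i\le C(|p_i-p_j|+\ell)$ for all $j\ne i$.

(e) If the robots in a set $\mathcal I$ lie in a ball of radius $u$ and have sizes at most $s$, then
$$
\sum_{j\in\mathcal I}\int_Sa_j|z_j|\le C(s+\ell)(u+s+\ell)^d.
$$

(f) For every $q\in S$ there is $j$ with $|q-p_j|\le4\rho(q)$ and $\rho(q)\le C(s_j+\ell)$.

*Proof.* See Appendix C. ∎

## IV. Meanshift Strategy for Non-Convex Shape Formation

### A. Finite-Time Mass Estimation

The estimator of [1] is
$$
\hat P_{k,i}=e^{-\beta|p_i-q_k|^2}+y_{k,i},\qquad \dot y_{k,i}=\gamma\sum_{j\in\mathcal N_i}\operatorname{sign}(\hat P_{k,j}-\hat P_{k,i}),\qquad y_{k,i}(t_0)=0. \tag{8}
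$$
Solutions are absolutely continuous and satisfy the equations almost everywhere. As in the Filippov convention, $\operatorname{sign}(0)$ may take any value in $[-1,1]$, with opposite values at the two ends of an edge. We impose the gain condition of [1] and define a time $T$ by
$$
\gamma_0:=\frac{\gamma}{n-1}-\sqrt{2\beta/e}\;v_{\max}>0,\qquad T:=\frac1{2\gamma_0}. \tag{9}
$$
The following is a form of the finite-time result of [13]. We include positivity because the controller divides by the estimates.

**Theorem 1.** Under Assumption 1 and (9), all estimates remain positive, and $\hat P_{k,i}(t)=P_k(t)$ for all $i$, $k$ and $t\ge t_0+T$.

*Proof.* See Appendix B. ∎

### B. Meanshift Controller

The controller of [1] is
$$
v_i=\operatorname{sat}\bigl(\xi_i+\kappa_2(\xi_i,\zeta_i)\,\zeta_i\bigr), \tag{10}
$$
where $\operatorname{sat}$ is the projection onto the closed ball of radius $v_{\max}$. The meanshift and repulsion terms are
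$$
\xi_i=\frac{\sigma_1}{m}\,\frac{\sum_k\hat P_{k,i}^{-1}e^{-\beta|q_k-p_i|^2}(q_k-p_i)}{\sum_k\hat P_{k,i}^{-1}e^{-\beta|q_k-p_i|^2}},\qquad
\zeta_i=\sigma_2\sum_{j\ne i}\frac{(r_{\rm avoid}-|p_i-p_j|)_+}{|p_i-p_j|+\varepsilon}(p_i-p_j).
$$
Here $\sigma_1,\sigma_2>0$, $0<\varepsilon<1$ and $0<r_{\rm avoid}<r_{\rm sense}$. The gain of [1] can be written as $\kappa_2(0,\zeta)=0$ and
$$
\kappa_2(\xi,\zeta)=\min\Bigl\{\frac{|\xi|^2}\varepsilon,1\Bigr\}\,\frac{(1-\varepsilon)|\xi|^2}{\max\{(1-\varepsilon)|\xi|^2,\,-\xi\cdot\zeta\}}\quad(\xi\ne0). \tag{11}
$$
With exact estimates, (10) is an autonomous system $\dot{\mathbf p}=f(\mathbf p)$. Parts (a) and (b) of the next lemma are essentially in [1]. Part (c) is what we need at saddles.

**Lemma 3.** (a) The field $f$ is bounded and locally Lipschitz, and its forward trajectories are bounded.

(b) On each compact set there is $c_1>0$ such that $-\nabla F\cdot f\ge c_1|\nabla F|^2$ and $c_1|f|\le|\nabla F|$.

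(c) Let $\mathbf p^*$ be a critical point with Hessian $H$. There are $0<k_0\le k_1$ such that, as $\mathbf p,\mathbf p'\to\mathbf p^*$,
$$
f(\mathbf p)-f(\mathbf p')=-\mathsf BH(\mathbf p-\mathbf p')+o(|\mathbf p-\mathbf p'|),
$$
where $\mathsf B=\mathsf B(\mathbf p,\mathbf p')$ is symmetric with spectrum in $[k_0,k_1]$.

*Proof.* See Appendix C. ∎

We say that the swarm has an *exact start* in either of two cases:

- The estimates are exact from $t_0$ on, as assumed in [1].
- The robots keep $v_i=0$ during $[t_0,t_0+T]$ while (8) runs, and then apply (10).

### C. Convergence Analysis

Fix an origin, and put
$$
\psi(q)=|q|^2-\rho(q)^2=\max_j\,(2q\cdot p_j-|p_j|^2),\qquad b(q)=|\pi(q)|^2 .
$$
The function $\psi$ is convex, and $\psi-b=2\pi\cdot(q-\pi)$. Both estimates below rest on an identity of Rellich–Pohozaev type.

**Lemma 4.** Let $g$ be nonincreasing and locally Lipschitz. Put $W=\int_\psi^{|q|^2}g(s)\,ds$ and $Q=(g(b)-g(\psi))(\psi-b)$. Almost everywhere,
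$$
0\le Q=\int_\psi^{|q|^2}\bigl((d+2)g(s)+2sg'(s)\bigr)ds-\operatorname{div}(qW)+g(b)(\psi-b). \tag{12}
$$

*Proof.* See Appendix C. ∎

The last term of (12) has a small integral over $S$, by (7). A first consequence is that smallness of $\rho$ spreads through the shape. Write $E(x,r)=\int_{S\cap B(x,r)}\rho^2$.

**Lemma 5.** There are $N\ge1$ and $r_1>0$, depending only on $S$ and $\Lambda$, such that for all $x\in S$ and $0<r\le r_1$,
$$
\max_S\rho^2\le2r^2+r^{-N}\bigl(E(x,r)+\ell\bigr).
$$

*Proof.* See Appendix C. ∎

Now place the origin at one robot of a closest pair. Then $\rho\le|q|$, $\psi\ge0$ and $|\pi|\le2|q|$. Lemma 2(a) and (d) give
$$
s_j\le C(|p_j|+\lambda)\ \text{ for all }j,\qquad \operatorname{dist}(0,S)\le C\lambda. \tag{13}
$$
Call an interval *$\eta$-good* if $q\cdot\nu_S(q)\ge-\eta|q|$ for almost every $q\in\partial S$ with $|q|$ in that interval. At such radii the shape is nearly star-shaped about the origin.

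**Lemma 6.** There are $\varepsilon_0,\eta_0\in(0,1)$, depending only on $S$ and $\Lambda$, with the following property. If $q\in S$, $|q|\ge2\lambda/\varepsilon_0$ and $[|q|/4,2|q|]$ is $\eta_0$-good, then $\psi(q)\ge\varepsilon_0^2|q|^2$.

*Proof.* See Appendix C. ∎

**Lemma 7.** Let $\kappa\ge1$ and $M=2\kappa+d+2$. There are $\delta,\eta\in(0,1/2)$ and $C$, depending only on $S$, $\Lambda$ and $\kappa$, with the following property. Suppose that
$$
\lambda\le\eta\tau,\qquad \tau\le r\le\eta R,\qquad R\le\eta,
$$
and that $[\tau/4,4R]$ is $\eta$-good. Then
$$
E(0,2r)\le C\bigl(\tau^{2\delta}+r^{2\kappa}R^{-M}+\ell\tau^{-M}\bigr).
$$

*Proof.* See Appendix C. ∎

We can now prove the main results. The first holds for any finite set of sample points.

**Theorem 2.** Let Assumption 1 and (9) hold.

(a) Along every solution of (8) and (10), $\mathbf p(t)$ has finite length and converges to a single critical point $\mathbf p^*$ of $F$. In particular, all $p_i^*$ lie in $S$ if $S$ is convex.

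(b) With an exact start, $\mathbf p^*$ is second-order critical for almost every initial configuration.

*Proof.* (a) By Theorem 1, $\dot{\mathbf p}=f(\mathbf p)$ for $t\ge t_0+T$. By Lemma 3, the trajectory has an accumulation point $\mathbf p^*$, and $F$ decreases to $F^*=F(\mathbf p^*)$. If this value is reached in finite time, Lemma 3(b) shows that the trajectory then rests at a critical point.

Otherwise, since $F$ is real analytic, the Łojasiewicz inequality [14] gives $\vartheta\in(0,1)$ and $C_1$ with $|F-F^*|^{1-\vartheta}\le C_1|\nabla F|$ in a ball around $\mathbf p^*$. In that ball, Lemma 3(b) yields
$$
|\dot{\mathbf p}|\le-C_2\frac{d}{dt}(F-F^*)^\vartheta .
$$
Once the trajectory is close enough to $\mathbf p^*$, this bound on its length prevents it from leaving the ball. So it has finite length and converges to $\mathbf p^*$. The limit is critical because $\int|\nabla F|^2dt<\infty$. The statement on convex shapes follows from (2).

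(b) Let $\mathbf p^*$ be a strict saddle with Hessian $H$. Let $\lambda_H$ be the least absolute value of a nonzero eigenvalue of $H$. For the difference $y$ of two trajectories, define
$$
V=-y^\top Hy-\eta|y|^2,\qquad 0<\eta<\lambda_H .
$$
Since $|y^\top Hy|\le|Hy|^2/\lambda_H$, we have $V+\eta|y|^2\le|Hy|^2/\lambda_H$. By Lemma 3(c),
$$
\dot V\ge2k_0|Hy|^2-2\eta k_1|y||Hy|-o(|y|^2).
$$
When $V>0$, we have $|y|\le|Hy|/\sqrt{\eta\lambda_H}$. Choose $\eta$ so that $2k_1\sqrt{\eta/\lambda_H}\le k_0/2$. In a small enough closed ball $\mathcal U$ around $\mathbf p^*$, it follows that
$$
V>0\quad\Longrightarrow\quad\dot V\ge k_0|Hy|^2\ge k_0\lambda_HV .
$$
So two trajectories that start with $V>0$ cannot both remain in $\mathcal U$.

Fix an eigenvector of $H$ with negative eigenvalue. Then $V>0$ on its nonzero multiples. Hence the closed set of points whose forward trajectories remain in $\mathcal U$ meets each line in that direction at most once. By Fubini's theorem, this set is null.

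Countably many of these balls have interiors that cover all strict saddles. A trajectory converging to a strict saddle lies in one of the corresponding null sets at some integer time. The flow of $f$ is complete and locally Lipschitz in both time directions, so preimages of null sets are null. Finally, with an exact start the robots follow this flow from their initial configuration. ∎

Let $d_H$ denote the Hausdorff distance.

**Theorem 3.** Let Assumptions 1–3 and (9) hold. There are $C_*$, $n_0$ and $\alpha\in(0,1)$, depending only on $S$ and $\Lambda$, such that the following statements hold whenever the limit $\mathbf p^*$ is not a strict saddle. In particular, with an exact start they hold for almost every initial configuration.

(a) *Coverage.*
$$
d_H\bigl(\{p_1^*,\dots,p_n^*\},S\bigr)\le C_*\Bigl(n^{-1/d}+\sqrt{\ln n/\beta}\Bigr)^{\alpha}.
$$

(b) *Containment.* If $S$ has positive reach, $n\ge n_0$ and $\beta\ge C_*(\ln n)^5$, then every $p_i^*$ is an interior point of $S$. Hence all robots are in $S$ from some finite time on.

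(c) *Separation.* If $\beta\ge C_*n^{2/(\alpha d)}\ln n$, then $|p_i^*-p_j^*|\ge n^{-1/(\alpha d)}/C_*$ for all $i\ne j$.

*Proof.* We drop the stars and first show that
$$
\max_S\rho\le C\lambda^\alpha . \tag{14}
$$
Since $\rho\le D$ on $S$, we may assume that $\lambda$ is small. Take $N$ from Lemma 5, set $\kappa=N+1$, and take $M,\delta,\eta$ from Lemma 7. Let $J$ be the integer of Lemma 10 in Appendix A. Put
$$
L=\frac{M\kappa}{\delta},\qquad \alpha=\frac1{(M+1)L(2L)^J},\qquad R_j=\lambda^{\alpha(2L)^j},\qquad \tau_j=R_j^L\quad(0\le j\le J).
$$
Then $R_{j+1}=\tau_j^2$ and $\lambda\le\tau_j^{M+1}$.

For small $\lambda$, the $J+1$ intervals $[\tau_j/4,4R_j]$ lie in $(0,r_\eta]$ and are separated by gaps of ratio greater than $2/\eta$. Each of the $J$ exceptional intervals of Lemma 10 meets at most one of them. So one of them, say $[\tau/4,4R]$, is $\eta$-good.

Set $r=R^M$. The hypotheses of Lemma 7 hold for small $\lambda$, and
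$$
\ell\le\ell\tau^{-M}\le\tau\le\tau^{2\delta}=r^{2N+2},\qquad r^{2\kappa}R^{-M}=r^{2N+1}.
$$
Thus $E(0,2r)+\ell\le Cr^{2N+1}$. By (13), some $x\in S$ has $B(x,r)\subset B(0,2r)$. Lemma 5 now gives $\max_S\rho^2\le Cr^2\le CR_0^2$, which is (14).

(a) The robots lie in the convex hull of $S$. Hence $d_H\le D$, and we may assume $\ell\le1/2$. A volume count gives $\Delta\le3Dn^{-1/d}$.

If $s_i\ge K\ell$, the set $A_i$ has volume at least $s_i^d/4$, and robot $i$ is the nearest robot to each of its points. So in all cases
$$
s_i\le C\bigl(\max_S\rho+\ell\bigr). \tag{15}
$$
Now (14), (15) and Lemma 2(a) prove (a).

(b) Suppose that $p_i$ is not an interior point. Let $y\in\partial S$ be a point of $S$ nearest to $p_i$. By Lemma 9, there is a unit vector $\nu$ with $p_i-y=|p_i-y|\nu$ and
$$
\nu\cdot(q-y)\le C|q-y|^2\quad\text{for all }q\in S. \tag{16}
$$
For $q\in S$ we have $\nu\cdot z_i\le\nu\cdot(q-y)$ and $|q-y|\le2|z_i|\le2D$. Therefore $(\nu\cdot z_i)_+\le C|z_i|^{3/2}$. By (5) and Lemma 2(a),
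$$
\int_Sa_i|\nu\cdot z_i|\le Cw_i(s_i+\ell)^{3/2}. \tag{17}
$$

If $s_i\ge K\ell$, Lemma 2(b) bounds the left side below by $cw_is_i$. Then (17) forces $s_i\ge c$. This contradicts (14) and (15) when $n_0$ and $C_*$ are large.

If $s_i<K\ell$, Lemma 2(c) and (17) give $\ell/\ln n\le C\ell^{3/2}$. This is equivalent to $\beta\le C(\ln n)^5$, which is false when $C_*$ is large.

(c) The $n$ balls of radius $\max_S\rho$ around the robots cover $S$, so $\max_S\rho\ge cn^{-1/d}$. By (14), $\Delta+\ell\ge cn^{-1/(\alpha d)}$. For large $C_*$, the hypothesis makes $\ell$ at most half of this lower bound. ∎

**Corollary 1.** In the setting of Theorem 3, let $S$ be a planar polygon, possibly with holes, and let $u>0$. There are $n_1$ and $C_1$, depending only on $S$, $\Lambda$ and $u$, with the following property. If $n\ge n_1$ and $\beta\ge C_1(\ln n)^5$, every $p_i^*$ is an interior point of $S$ or lies within distance $u$ of a concave vertex.

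*Proof.* Suppose that some $p_i^*$ is neither. By Theorem 3(a), its nearest point $y\in\partial S$ is at distance at least $u/2$ from all concave vertices. Then $S\cap B(y,r')$ is convex for some $r'$ depending only on $S$ and $u$. So (16) holds with constant $1/r'$, and the proof of Theorem 3(b) gives a contradiction. ∎

## V. Evaluation of the Hypotheses

### A. Conditions That Cannot Be Dropped

For convex shapes, the limit lies in the shape for every $n$, every $\beta$ and every initial configuration. Each of these three features fails for a ring.

**Proposition 1.** Let $S=\{q\in\mathbb R^2:1-w\le|q|\le1\}$, where $0<w\le1/2$. Let the estimates be exact. Suppose that the sample set is invariant under rotation by $2\pi/m_0$, for an even integer $m_0\ge8n$.

(a) For every odd $n$ and every $\beta$, there are distinct initial positions from which one robot stays at the center forever.

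(b) If $\beta<1/2$, all robots converge to the center from a nonempty open set of initial configurations.

(c) If $n<1/(14\sqrt w)$, every equilibrium has a robot outside $S$, for every $\beta$.

*Proof.* (a) Put one robot at the center and the others in opposite pairs. By uniqueness, the flow preserves this symmetry.

(b) Let $\bar p=\frac1n\sum_ip_i$ and $\Sigma=\frac1m\sum_kq_kq_k^\top$. Since $\sum_kq_k=0$, expansion of (1) gives
$$
F(\mathbf p)-F(0)=\frac\beta n\sum_i|p_i|^2-\frac{2\beta^2}n\sum_i(p_i-\bar p)^\top\Sigma(p_i-\bar p)+O(|\mathbf p|^3).
$$
The eigenvalues of $\Sigma$ are at most $1$, so $\mathbf p=0$ is a nondegenerate local minimum. It attracts a neighborhood by Lemma 3(b).

(c) Suppose that all robots lie in $S$ at an equilibrium. By (2),
$$
\frac1m\sum_k\rho(q_k)^2\le\frac1m\sum_{k,i}a_i(q_k)|q_k-p_i|^2=\frac1m\sum_{k,i}a_i(q_k)\bigl(|q_k|^2-|p_i|^2\bigr)\le2w.
$$
A disk of radius $1/(8n)$ contains at most $m_0/(8n)+1$ points of each rotation orbit. Hence at least three quarters of the sample points have $\rho\ge1/(8n)$. This gives $3/(256n^2)\le2w$, contrary to the hypothesis. ∎

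Fine polar grids with cells of equal area satisfy both this symmetry and Assumption 3.

### B. Limits of the Result

Theorem 3(a) and (b) cover, for large $n$, the choice $\beta\asymp n^{2/d}$, in which the kernel width is comparable to the spacing of an evenly spread swarm. A grid satisfying Assumption 3 then has on the order of $n^2$ points. This is finer than the empirical rule $m\ge5n$ in [1].

The constants and the exponent $\alpha$ are not optimized, and we do not claim that the factor $(\ln n)^5$ is necessary. Theorem 3(c) concerns the final configuration and does not exclude collisions on the way. We report no simulations.

## VI. Conclusion

With a connected graph and a sufficient estimator gain, the meanshift controller of [1] converges to a single equilibrium without any assumption of exact estimates. With an exact start, fine sampling, and $n$ and $\beta$ as in Theorem 3(b), it brings all robots into a connected Lipschitz shape of positive reach from almost every initial configuration. It also covers the shape with a power-law error bound. The optimal exponent, coarser sampling, and containment at sharp concave corners are not settled here.

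## Appendix A. Preliminary Lemmas

**Lemma 8 (standard properties of Lipschitz domains [17], [18]).** There are $c_0,r_0\in(0,1/2)$ such that the following hold.

(a) For each $x\in S$ there is a unit vector $\nu$ with $B(x-u\nu,c_0u)\subset S$ for $0<u\le r_0$, and with $\nu\cdot\nu_S\ge c_0$ almost everywhere on $\partial S\cap B(x,r_0)$. In particular, $|S\cap B(x,u)|\ge cu^d$ for $u\le\max\{D,1\}$.

(b) The part of $\partial S$ in any ball of radius $u$ has surface measure at most $Cu^{d-1}$. The divergence theorem holds on $S$ for Lipschitz vector fields.

(c) Every Lipschitz function $\phi$ satisfies $\|\phi\|_{L^{d/(d-1)}(S)}\le C\int_S(|\nabla\phi|+|\phi|)$.

(d) For $x,x'\in S$ and $r\le r_0$, there is a chain of at most $C\ln(1/r)$ balls $B_j$ with $8B_j\subset S$ and $B_{j+1}\subset2B_j$. The first lies in $B(x,r)$. The last lies in $B(x',r)$ and has radius at least $cr$.

Part (d) is the Harnack chain property. The chain follows the cone in (a) from $x$ to a fixed depth, with geometrically growing radii. It then crosses a fixed compact connected subset of the interior and follows the cone at $x'$.

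**Lemma 9 (Federer [16, Theorems 4.8 and 4.18]).** Let $S$ have reach at least $r_S$. Every unit vector $\nu$ in the normal cone at $y\in\partial S$ satisfies
$$
\nu\cdot(q-y)\le\frac{|q-y|^2}{2r_S}\quad\text{for all }q\in S .
$$
This cone is nonzero. It contains $\nu_S(y)$ where the boundary is differentiable, and it contains $p-y$ whenever $y$ is a point of $S$ nearest to $p$.

**Lemma 10.** Under Assumption 2, there is an integer $J$ such that for each $\eta\in(0,1)$ there is $r_\eta>0$ with the following property. For every choice of origin, there are $J$ intervals of the form $[u,2u/\eta]$, with $u\ge0$, such that every subinterval of $(0,r_\eta]$ that misses them is $\eta$-good.

*Proof.* In case (P), let $\Gamma$ range over the $J$ compact pieces of $\partial S$. In case (R), take $J=1$ and $\Gamma=\partial S$. There is $r_\eta>0$ such that
$$
(q-y)\cdot\nu_S(q)\ge-\tfrac\eta4|q-y|
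$$
for almost every $q\in\Gamma$ and all $y\in\Gamma$ with $|q-y|\le2r_\eta$. In case (R) this follows from Lemma 9. In case (P) it follows from compactness and $C^1$ regularity, since $\nu_S$ is normal to the hypersurface almost everywhere on $\Gamma$.

Let $y$ be a point of $\Gamma$ nearest to the origin, and put $u=|y|$. Every $q\in\Gamma$ has $|q|\ge u$ and $|q-y|\le2|q|$. If $2u/\eta\le|q|\le r_\eta$, then $q\cdot\nu_S(q)\ge-\frac\eta2|q|-u\ge-\eta|q|$. ∎

## Appendix B. Proof of Theorem 1

Fix $k$ and write $x_i=\hat P_{k,i}$. The time derivative of $e^{-\beta|p_i-q_k|^2}$ is at most $\bar f=\sqrt{2\beta/e}\,v_{\max}$ in absolute value. The edge terms in (8) cancel in pairs, so $\sum_ix_i=nP_k$.

Consider a time at which the equations hold, $\max_ix_i$ is differentiable, and the $x_i$ are not all equal. Let $\mathcal I$ be the set of maximizing indices, and let $n'\le n-1$ be its cardinality. Each $x_i$ with $i\in\mathcal I$ has the same derivative as the maximum. Sum their equations. Edges inside $\mathcal I$ cancel, each edge leaving $\mathcal I$ contributes $-\gamma$, and at least one edge leaves $\mathcal I$. Hence
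$$
\frac d{dt}\max_ix_i\le\bar f-\frac\gamma{n'}\le-\gamma_0 .
$$
In the same way, the minimum increases at rate at least $\gamma_0$.

The spread $\max_ix_i-\min_ix_i$ is initially at most $1$. So it vanishes by time $t_0+T$, and once zero it remains zero. Until then, the minimum increases from a positive value. Afterwards, every $x_i$ equals $P_k>0$. ∎

## Appendix C. Proof of Lemmas

### Proof of Lemma 1

Since $\ell\le1/2$, we have $\beta\ge1$, $\beta^{-1}\le2\ell^2$, $h\le C\ell^2$ and $\beta h^2\le C$. Write $\hat q=q_k$ for $q\in S_k$. For any function $\phi$,
$$
\frac{|S|}m\sum_k\phi(q_k)=\int_S\phi(\hat q)\mu(q)\,dq .
$$
Differentiation in $q$ gives
$$
\nabla\ln a_i=2\beta\sum_ja_j\,(p_i-p_j). \tag{18}
$$
This has norm at most $2\beta D$, and $\beta h\le\Lambda$. So $a_j(\hat q)\asymp a_j(q)$ for every $j$. Summing over $j\ne i$ gives $1-a_i(\hat q)\asymp1-a_i(q)$.

Now (4) follows from (3) and $|z_i|^2\le2|\hat q-p_i|^2+2h^2$. By (2),
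$$
\sum_ka_i(q_k)|\theta\cdot(q_k-p_i)|=2\sum_ka_i(q_k)\bigl(\theta\cdot(q_k-p_i)\bigr)_+,
$$
and (5) follows in the same way.

If $j\ne i(q)$, then $a_j(q)\le1/2$. Summing (4) and using $\sum_jw_j=|S|$ gives $\int_S\sum_{j\ne i(q)}a_j|z_j|^2\le C/\beta$. The Cauchy–Schwarz inequality yields (6).

By (2) and Assumption 3, $\sum_j\bigl|\int_Sa_j(\hat q)z_j\,dq\bigr|\le Ch$. Since robot $i(q)$ is nearest to $q$,
$$
\sum_j\bigl|a_j(\hat q)-\mathbf 1_{\{j=i(q)\}}\bigr|\,|z_j|\le2\sum_{j\ne i(q)}a_j(\hat q)|z_j| .
$$
By (6), the right side has integral at most $C\ell$. Hence $\sum_j\bigl|\int_{\{q\in S:\,i(q)=j\}}z_j\bigr|\le C\ell$, which gives (7). ∎

### Proof of Lemma 2

(a) Let $\phi=(2a_i-1)_+(|z_i|-\ell)_+$. Where $\phi>0$, robot $i$ is the nearest robot, so $|p_i-p_j|\le2|z_j|$. By (18),
$$
|\nabla a_i|\le4\beta a_i\sum_{j\ne i}a_j|z_j|
$$
there. If $|z_j|>2|z_i|>2\ell$, then $a_j\le e^{-3\beta|z_j|^2/4}\le n^{-1}e^{-\beta|z_j|^2/2}$. Split the sum at $|z_j|=2|z_i|$ and use $xe^{-x/2}\le1$. This gives
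$$
|z_i||\nabla a_i|\le8\beta a_i(1-a_i)|z_i|^2+2a_i\quad\text{where }\phi>0 .
$$
Also $\phi\le Da_i$ on $S$. So (4) yields $\int_S(|\nabla\phi|+\phi)\le Cw_i$.

The set $\{q\in S:\phi>0\}$ has volume at most $2w_i$, and $3/2\le d/(d-1)$. Lemma 8(c) and Hölder's inequality give
$$
\int_S\phi^{3/2}\le Cw_i^{3/2}\,w_i^{1-3(d-1)/(2d)}=Cw_is_i^{3/2}.
$$
On $\{a_i\ge3/4\}$ we have $|z_i|\le\ell+2\phi$. On the complement, (4) and Hölder's inequality bound $\int a_i|z_i|^{3/2}$ by $Cw_i\ell^{3/2}$. This proves (a).

(b) The measure $a_i\,dq$ on $S$ has total mass $w_i=s_i^d$. Each of the following sets has mass at most $w_i/6$:

- $\{|z_i|>C_1s_i\}$ for large $C_1$, by (a);
- $\{|z_i|\le c_1s_i\}$ for small $c_1$, since $a_i\le1$;
- $\{a_i\le1/2,\ |z_i|>c_1s_i\}$ for large $K$, by (4).

So $A_i=\{q\in S:a_i>1/2,\ |z_i|\le C_1s_i\}$ has volume at least $w_i/2$. Its intersection with the slab $|\theta\cdot z_i|<cs_i$ has volume at most $w_i/4$ when $c$ is small.

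(c) For every $j$ we have $\beta|z_j|^2\le\beta|z_i|^2-\ln a_j$. Since $-\sum_ja_j\ln a_j\le\ln n$, it follows that $\sum_ja_j|z_j|^2\le|z_i|^2+\ell^2$. By (18),
$$
|\nabla\ln a_i|\le2\beta(2|z_i|+\ell).
$$
By (a), at least half of the load $w_i$ lies in $B(p_i,C\ell)$. Put $u=1/(\beta\ell)=\ell/\ln n$. For $y\in S\cap B(p_i,C\ell)$, the gradient bound gives $a_i\asymp a_i(y)$ on $B(y,u)$.

The set $S\cap B(y,u)$ has volume at least $cu^d$. A slab of width $c'u$, with $c'$ small, contains at most half of it. Hence
$$
\int_{S\cap B(y,u)}a_i|\theta\cdot z_i|\,dq\ge cu^{d+1}a_i(y).
$$
Integrating over these $y$ gives $Cu^d\int_Sa_i|\theta\cdot z_i|\ge cu^{d+1}w_i$.

(d) We may assume $s_i\ge K\ell$. Write $p_j-p_i=u\theta$, with $u\ge0$ and $|\theta|=1$. Where $\theta\cdot z_i\ge u/2$, we have $a_i\le1/2$. So (4) gives $\int_Sa_i(\theta\cdot z_i)_+\le(u/2+C\ell)w_i$. By (b) and (5), $cs_iw_i\le C(u+\ell)w_i$.

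(e) By (a), each $j\in\mathcal I$ has at least half of its load within distance $C(s+\ell)$ of $p_j$. Since $\sum_ja_j=1$, we get $\sum_{j\in\mathcal I}w_j\le C(u+s+\ell)^d$. Also $\int_Sa_j|z_j|\le Cw_j(s+\ell)$, by (a) and Hölder's inequality.

(f) Write $u=\rho(q)$. If $u\le\ell$, take $j=i(q)$. Otherwise, let $\mathcal I$ be the set of robots in $B(q,4u)$, and let $s$ be their largest size.

At each point of $B(q,u/2)$, the nearest robot is within distance $3u/2$, while the robots outside $\mathcal I$ are at distance at least $7u/2$. The total share of the latter is at most $ne^{-10\beta u^2}\le1/2$. Every robot is at distance at least $u/2$ from such a point. So (e) and Lemma 8(a) give
$$
cu^{d+1}\le C(s+\ell)(4u+s+\ell)^d,
$$
which implies $u\le C(s+\ell)$. ∎

### Proof of Lemma 3

In this proof, constants may depend on all parameters. With exact estimates,
$$
\xi_i=-\kappa_{1,i}\nabla_{p_i}F,\qquad \kappa_{1,i}=\frac{\sigma_1}{2\beta\sum_ka_i(q_k)}>0 .
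$$
So $\xi_i$ is smooth. The term $\zeta_i$ is bounded and Lipschitz.

Let $\Phi(\xi,\zeta)=\xi+\kappa_2\zeta$. By (11), $\Phi$ is continuous, and it is locally Lipschitz where $\xi\ne0$. Suppose that $0<|\xi|^2<\varepsilon$ and that $\zeta$ is bounded. If $-\xi\cdot\zeta<(1-\varepsilon)|\xi|^2$, then $\kappa_2=|\xi|^2/\varepsilon$. If $-\xi\cdot\zeta>(1-\varepsilon)|\xi|^2$, then
$$
\nabla_\xi\kappa_2=\frac{4\kappa_2\xi}{|\xi|^2}+\vartheta\zeta,\qquad\nabla_\zeta\kappa_2=\vartheta\xi,\qquad 0\le\vartheta:=\frac{\kappa_2}{-\xi\cdot\zeta}\le\frac1{\varepsilon(1-\varepsilon)} .
$$
Put $\vartheta=0$ in the first case. Then, almost everywhere,
$$
D_\xi\Phi=I+\vartheta\zeta\zeta^\top+O(|\xi|),\qquad D_\zeta\Phi=O(|\xi|).
$$
Integration along segments gives, for small $\xi$ and $\xi'$,
$$
\Phi(\xi,\zeta)-\Phi(\xi',\zeta')=\mathsf B_0(\xi-\xi')+O\bigl((|\xi|+|\xi'|)(|\xi-\xi'|+|\zeta-\zeta'|)\bigr), \tag{19}
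$$
where $\mathsf B_0$ is symmetric with spectrum in a fixed interval $[1,C]$. This holds for almost every pair of points by Fubini's theorem, since almost every segment avoids $\{\xi=0\}$. It extends to all pairs because $\Phi$ is continuous and the set of such matrices is compact.

(a) By (19), $\Phi$ is locally Lipschitz everywhere. So $f$ is locally Lipschitz, and saturation makes it bounded. We have $\xi_i=\frac{\sigma_1}m(\bar q_i-p_i)$, with $\bar q_i$ in the convex hull of the sample points. Since $\kappa_2\zeta_i$ is bounded, $p_i\cdot v_i<0$ whenever $|p_i|$ is large.

(b) By (11), $\xi\cdot\Phi\ge\varepsilon|\xi|^2$ and $|\Phi|\le(1+|\zeta|/\sqrt\varepsilon)|\xi|$. On a compact set, the gains $\kappa_{1,i}$ and the saturation factors lie between positive constants. Both inequalities follow.

(c) Near $\mathbf p^*$, the saturation is inactive, and
$$
\xi_i(\mathbf p)-\xi_i(\mathbf p')=-\kappa_{1,i}(\mathbf p^*)\bigl(H(\mathbf p-\mathbf p')\bigr)_i+o(|\mathbf p-\mathbf p'|).
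$$
Insert this in (19). The matrix $\mathsf B$ is block diagonal, and its $i$th block is $\kappa_{1,i}(\mathbf p^*)$ times the matrix $\mathsf B_0$ of robot $i$. ∎

### Proof of Lemma 4

Monotonicity of $g$ gives $Q\ge0$. Let $G'=g$ and $\Theta(s)=d\,G(s)+2sg(s)$. Almost everywhere, $\nabla\psi=2\pi$, so $q\cdot\nabla\psi=\psi+b$. Hence
$$
\operatorname{div}\bigl(qG(|q|^2)\bigr)=\Theta(|q|^2),\qquad \operatorname{div}\bigl(qG(\psi)\bigr)=\Theta(\psi)-g(\psi)(\psi-b).
$$
Subtract these identities. Then use $\Theta'=(d+2)g+2sg'$ and $g(\psi)(\psi-b)=g(b)(\psi-b)-Q$. ∎

### Proof of Lemma 5

We first prove the doubling inequality
$$
E(y,2u)\le C\bigl(E(y,u)+\ell\bigr)\qquad\text{whenever }B(y,8u)\subset S. \tag{20}
$$
The function $\rho$ is 1-Lipschitz, so $E(y,2u)\le C(E(y,u)+u^{d+2})$. If $\rho>u/2$ somewhere in $B(y,u)$, then $E(y,u)\ge cu^{d+2}$, and (20) follows.

Otherwise, place the origin at $y$. Then $\psi(0)\le0$, and $\psi\ge3u^2/4$ on the sphere $|q|=u$. By convexity, $\psi(q)\ge3u|q|/4$ for $|q|\ge u$. Therefore
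$$
\{\psi<u^2/2\}\subset B(0,u),\qquad\{\psi<5u^2\}\subset B(0,7u).
$$
Let $k=1+d/2$ and $g(s)=\bigl(\max\{s/u^2,1/2\}^{-k}-5^{-k}\bigr)_+$. For almost every $s$,
$$
(d+2)g+2sg'=(d+2)\bigl(2^k\mathbf 1_{\{s<u^2/2\}}-5^{-k}\mathbf 1_{\{s<5u^2\}}\bigr).
$$
Integrate (12) over $S$. The divergence term vanishes, since $W=0$ outside $B(0,7u)$. The last term contributes at most $C\ell$, by (7). The interval $[\psi,|q|^2]$ has length $\rho^2$, and it lies below $5u^2$ when $|q|\le2u$. We obtain
$$
0\le2^kE(y,u)-5^{-k}E(y,2u)+C\ell,
$$
which proves (20).

For $x'\in S$, apply (20) along the chain of Lemma 8(d). The mean of $\rho^2$ over the last ball is at most $Cr^{-d}C^{C\ln(1/r)}(E(x,r)+\ell)$. This is at most $\frac12r^{-N}(E(x,r)+\ell)$ for a suitable $N$ and all $r\le r_0$. Every point $y$ of that ball satisfies $\rho(x')^2\le2r^2+2\rho(y)^2$, and the lemma follows. ∎

### Proof of Lemma 6

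Let $\varepsilon_0\le1/14$, and put $u=\varepsilon_0|q|\ge2\lambda$. We first show that
$$
|S\cap B(q/2,u/2)|\ge cu^d \tag{21}
$$
if $\eta_0/\varepsilon_0$ is small, with $c$ independent of $\varepsilon_0$.

Take a smooth function $0\le\phi\le1$, supported in $B(q,u)$ and equal to $1$ on $B(q,u/2)$. For $1/2\le s\le1$, let $Y(s)=s^{-d}\int_S\phi(y/s)\,dy$. The divergence theorem and the goodness of $[|q|/4,2|q|]$ give
$$
Y'(s)=-s^{-d-1}\int_{\partial S}\phi(y/s)\,y\cdot\nu_S(y)\le C\eta_0|q|u^{d-1}=C\frac{\eta_0}{\varepsilon_0}u^d .
$$
Since $Y(1)\ge cu^d$, we get $Y(1/2)\ge cu^d/2$. This proves (21).

Suppose now that $\psi(q)<u^2$. Then $2q\cdot p_j\le|p_j|^2+u^2$ for all $j$. For $y\in B(q/2,u/2)$ and $|p_j|\ge3u$,
$$
|y-p_j|^2-|y|^2\ge\tfrac12|p_j|^2-\tfrac12u^2-u|p_j|\ge u^2 .
$$
There is a robot at the origin. So the robots with $|p_j|\ge3u$ have total share at most $ne^{-\beta u^2}\le1/2$ at $y$.

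The remaining robots are at distance at least $|q|/4$ from $y$. By (13), their sizes are at most $Cu$. Lemma 2(e) and (21) give $cu^d|q|\le Cu^{d+1}$, that is, $\varepsilon_0\ge c/C$. Choosing $\varepsilon_0$ below this value, and then $\eta_0$, gives a contradiction. ∎

### Proof of Lemma 7

In this proof, $c$ and $C$ may depend on $\kappa$, but not on $\delta$ or $\eta$. Put
$$
\mathcal E=\tau^{2\delta}r^{-2\kappa}+R^{-M}+\ell\tau^{-M}.
$$
Only the constants in $O(\mathcal E)$ may depend on $\delta$ and $\eta$. We take $\eta\le\eta_0$ small throughout.

Define
$$
g(s)=(\tau^2+s)^{-1-d/2+\delta}(r^2+s)^{-\kappa}\quad(s\ge0),
$$
$$
\langle y\rangle=\sqrt{\tau^2+|y|^2},\qquad\omega(y)=g(|y|^2),\qquad\tilde\omega(y)=\langle y\rangle\,\omega(y).
$$
Weights written without an argument are evaluated at $q$. We have $-g'(s)\asymp g(s)/(\tau^2+s)$ and $|\nabla\tilde\omega|\le C\omega$. Also $\omega(y)\le C\langle y\rangle^{-M}$ for $|y|\le D$.

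Let $\chi$ be a smooth, radially nonincreasing cutoff. It equals $1$ on $B(0,R)$, vanishes outside $B(0,2R)$, and has $|\nabla\chi|\le C/R$. We shall prove that
$$
I:=\int_S\chi\omega\rho^2=O(\mathcal E). \tag{22}
$$
This gives the lemma, because $\chi\omega\ge cr^{-2\kappa}$ on $B(0,2r)$.

For $q\in S$ with $\tau\le|q|\le2R$, Lemma 6 gives $\psi\ge\varepsilon_0^2|q|^2$. Since $\psi\le2|q||\pi|$, it also gives $|\pi|\ge\varepsilon_0^2|q|/2$. Consequently
$$
\tau^2+\psi\asymp\tau^2+b\asymp\langle q\rangle^2\qquad\text{for }q\in S,\ |q|\le2R. \tag{23}
$$
At these points, $g(s)\asymp\omega(q)$ for every $s$ between the least and the greatest of $\psi$, $b$ and $|q|^2$.

In a non-convex shape, a robot near the origin may also be the nearest robot to points across a gap. We collect such points in
$$
A=\{q\in S:|q|>2R,\ |\pi(q)|\le\eta R\}.
$$
On $A$ we have $\rho\ge R$. If $\eta<\varepsilon_0^2/2$, every point of $S\setminus A$ with $\chi<1$ has $|\pi|>\eta R$. At those points, $\omega(\pi)$ and $\tilde\omega(\pi)$ are $O(\mathcal E)$. Put
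$$
I'=\int_{\partial S}\chi\tilde\omega\rho^2+\int_A\tilde\omega(\pi)\rho .
$$

**Step 1: $I\le C\int_S\chi Q+O(\mathcal E)$.**

Fix a large constant $K_1$. The sets $\{\rho\le K_1\ell\}$, $\{|q|\le K_1\tau\}$ and $\{|q|\ge R/K_1\}$ contribute $O(\mathcal E)$ to $I$.

For any other $q\in S$, take $j$ from Lemma 2(f). If $K_1$ is large, then $s_j\ge K\ell$, $\rho(q)\le Cs_j$ and $|q-p_j|\le Cs_j$. We also have $|p_j|\le5|q|$, and (13) gives $|q|\le C(|p_j|+\lambda)$. Hence $|p_j|\asymp|q|$ and $\tau\le|p_j|\le5R/K_1$. Summing over the robots obtained in this way,
$$
I\le C\sum_j\omega(p_j)s_j^{d+2}+O(\mathcal E).
$$

Their sets $A_j$ from Lemma 2(b) are disjoint, and $\pi=p_j$ on $A_j$. By (13), these sets lie in $B(0,R)$ if $K_1$ is large. On $A_j$, (23) gives
$$
Q\ge c\,\omega\,\frac{(\psi-b)^2}{\langle q\rangle^2}\ge c\,\omega(p_j)\Bigl(\frac{p_j}{|p_j|}\cdot z_j\Bigr)^2 .
$$
So Lemma 2(b) yields $\int_{A_j}Q\ge c\,\omega(p_j)s_j^{d+2}$, which completes the step.

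**Step 2: $\int_S\chi Q\le C\delta I+C\eta I'+O(\mathcal E)$.**

Multiply (12) by $\chi$ and integrate over $S$. We treat the three terms in turn.

First,
$$
(d+2)g+2sg'\le\Bigl(2\delta+\frac{(d+2)\tau^2}{\tau^2+s}\Bigr)g .
$$
By (23) and $\rho\le|q|$, the first term contributes at most
$$
C\delta I+C\tau^2r^{-2\kappa}\int_{\mathbb R^d}\langle q\rangle^{-d-2+2\delta}dq=C\delta I+O(\mathcal E).
$$

Second, $0\le W\le C\omega\rho^2$ on $S\cap B(0,2R)$, and $q\cdot\nabla\chi\le0$. Hence
$$
-\int_S\chi\operatorname{div}(qW)\le-\int_{\partial S}\chi W\,q\cdot\nu_S\le C\eta\int_{\partial S}\chi\tilde\omega\rho^2+C\tau^{2\delta}r^{-2\kappa}.
$$
Here we used goodness for $|q|\ge\tau$, and Lemma 8(b) for $|q|<\tau$.

Third, (7) gives $\int_Sg(b)(\psi-b)=O(\mathcal E)$. Since $\psi\ge0$,
$$
\int_S\chi g(b)(\psi-b)\le\int_S(1-\chi)\,\omega(\pi)|\pi|^2+O(\mathcal E)\le\eta\int_A\tilde\omega(\pi)\rho+O(\mathcal E).
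$$
The last inequality uses $|\pi|\le\eta\rho$ on $A$.

**Step 3: $I'\le CI+O(\mathcal E)$.**

By (13), there is $x\in S$ with $|x|\le\tau$. Let $\nu$ be the vector of Lemma 8(a) at $x$. For small $\eta$ we have $B(0,2R)\subset B(x,r_0)$. Apply the divergence theorem to $\chi\tilde\omega\rho^2\nu$. Since $\nabla\rho^2=2(q-\pi)$,
$$
c_0\int_{\partial S}\chi\tilde\omega\rho^2\le CI+O(\mathcal E)+2\int_S\chi\tilde\omega\,\nu\cdot(q-\pi).
$$
The function $\tilde\omega$ is radial, so (23) gives $|\tilde\omega(q)-\tilde\omega(\pi)|\le C\omega\rho$ on $S\cap B(0,2R)$. Replacing $\tilde\omega(q)$ by $\tilde\omega(\pi)$ in the last integral therefore costs at most $CI$. Then (7), with $U=\tilde\omega\nu$, gives
$$
c_0\int_{\partial S}\chi\tilde\omega\rho^2+2\int_A\tilde\omega(\pi)\,\nu\cdot(q-\pi)\le CI+O(\mathcal E).
$$
Let $A^-=\{q\in A:\nu\cdot(q-\pi)<c_0\rho/4\}$. It remains to show that
$$
\int_{A^-}\tilde\omega(\pi)\rho\le CI+O(\mathcal E). \tag{24}
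$$

For $u=\tau,2\tau,4\tau,\dots$, let $A^-_u$ be the part of $A^-$ where $u\le\langle\pi\rangle<2u$. Since $\rho\le\sum_ja_j|z_j|$, Lemma 2(e), (13) and (6) give
$$
\int_{A_u^-}\tilde\omega(\pi)\rho\le Cu\,g(u^2)\,(u^{d+1}+\ell). \tag{25}
$$

Suppose that $A_u^-$ contains a point $q$. Then $u\le2\eta R$. We show that $S$ contains a ball of radius $u$ near the origin on which $\rho\ge u$. Put
$$
\theta=\frac{q-\pi(q)}{\rho(q)},\qquad v=\frac{48u}{c_0},\qquad y_0=x-v\nu+\frac{c_0v}2\theta .
$$
By Lemma 8(a), $B(y_0,u)\subset S$. Since $\theta\cdot\nu<c_0/4$,
$$
\theta\cdot(y_0-\pi(q))\ge\frac{c_0v}4-3u=9u,\qquad|y_0-\pi(q)|\le2v .
$$
For small $\eta$ it follows that
$$
\rho(y_0)\ge\rho(q)-|q-y_0|\ge\theta\cdot(y_0-\pi(q))-\frac{|y_0-\pi(q)|^2}{2\rho(q)}\ge9u-\frac{2v^2}R\ge2u .
$$
Thus $u\le\rho(y)\le|y|\le Cu\le R$ for $y\in B(y_0,u)$. Therefore
$$
g(u^2)u^{d+2}\le C\int_{S\cap\{u\le|y|\le Cu\}}\chi\omega\rho^2 .
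$$
These annuli have bounded overlap. Summing (25) over the nonempty sets $A_u^-$ gives $CI+C\ell\tau^{-M}$, which proves (24).

Together, the three steps give $I\le C(\delta+\eta)I+O(\mathcal E)$. Choose $\delta$ and $\eta$ so that $C(\delta+\eta)\le1/2$. Since $I$ is finite, (22) follows. ∎
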